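# A Sharp Range Limit for Discrete-time Variational Pose Estimation of a Body at Rest under Weak Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time Lagrange–d'Alembert pose estimator of Bhatt, Sukumar and Sanyal is analyzed without truncating the exponential map. We consider a body at rest with exact measurements, at distance $r$ from the centroid of the beacons. The dissipation gain $l$ tends to zero, the step size is $h=O(l)$, the other gains are fixed, and the attitude potential is a Morse function. Almost global stability is then decided by the number $\Lambda=h^2\kappa r^2\sqrt m/(2l)^{3/2}$, where $m$ and $\kappa$ are the inertia and position gains. The threshold is an explicit constant $\Lambda_*\approx2.407$ determined by Euler's figure-eight elastica. For $\Lambda$ bounded away from $\Lambda_*$ from below, the estimator is almost globally asymptotically stable on $\mathrm{SE}(3)\times\mathbb R^6$. For $\Lambda$ in a compact interval above $\Lambda_*$, the true state remains locally stable, but an open set of initial estimates oscillates forever. At fixed continuous-time damping, the sampling rate needed for almost global stability up to range $r$ therefore grows like $r^4$.

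## 1 Introduction

The position and attitude of a rigid body can be estimated from on-board measurements of its velocities and of known beacons. Since a good initial estimate is often unavailable, an estimator should converge from almost every initial state. It must also run on sampled data, so one needs to know which sampling rates preserve this property.

Almost globally stable pose observers in continuous time are given in [13] and, through the Lagrange–d'Alembert principle, in [6]. Hybrid observers with global guarantees appear in [14]. In discrete time, an almost globally convergent observer for attitude alone is given in [3], and a step-size condition for energy decay of momentum methods on compact Lie groups in [7]. General results on discretized observers give semi-global practical convergence [1], and discretization is known to be capable of creating spurious attractors [12]. The work closest to ours is that of Bhatt, Sukumar and Sanyal [4]. They derive a pose estimator directly in discrete time and state that its domain of attraction is open and dense in $\mathrm{SE}(3)\times\mathbb R^6$, with no restriction on the distance to the beacons. Their proof replaces an exponential by its first-order expansion, and they caution that this may matter for large steps. We know of no earlier result that decides when the untruncated pose estimator is almost globally stable.

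In this paper we settle this question asymptotically for a body at rest, with exact measurements and a Morse attitude potential. Let $l\to0$ and $h=O(l)$, with the other gains fixed. We prove that the largest range up to which the estimator of [4] is almost globally stable is
$$r_c\sim\sqrt{\Lambda_*}\,\frac{(2l)^{3/4}}{m^{1/4}\kappa^{1/2}h}.$$
For $l=\delta h/2$, the estimator approximates a differential equation that dissipates energy at every range, yet $r_c$ grows only like $h^{-1/4}$. The failure beyond $r_c$ is not a local instability. It occurs while the rotation of the estimate per sample tends to zero, and even when the initial attitude and velocity estimates are exact. Our tools are classical: higher-order averaging [11], limits of occupation measures in the manner of Krylov and Bogolyubov (see [2]), and the pendulum description of the elastica [8].

The remainder is arranged as follows. Section 2 recalls the estimator, and Section 3 derives its exact error dynamics. Section 4 constructs the non-convergent estimates. Section 5 proves convergence below the threshold and states the main theorem. Section 6 evaluates the constants, and Section 7 concludes.

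## 2 Notation and Problem Formulation

### 2.1 Notation and Preliminaries

For $w\in\mathbb R^3$, $w^\times$ is the matrix of $v\mapsto w\times v$, and vex is the inverse of $(\cdot)^\times$. In operator norm,
$$\|\exp(w^\times)-I\|\le|w|,\qquad\|\exp(w^\times)-I-w^\times\|\le|w|^2/2.$$
For a sequence $z_i$, put $\Delta z_i=z_{i+1}-z_i$ and $\bar z_i=(z_i+z_{i+1})/2$. The index $i$ is often omitted.

The complete elliptic integrals of modulus $k$ are $\mathsf K$ and $\mathsf E$. Jacobi's zeta function zn is periodic with mean zero, and $\mathrm{zn}'=\mathrm{dn}^2-\mathsf E/\mathsf K$ [10]. The ratio $\mathsf E/\mathsf K$ decreases strictly from 1 to 0 on $0<k<1$. Let $k_*$ solve $2\mathsf E=\mathsf K$. This is the modulus of the figure-eight elastica, and $k_*^2>1/2$. At this modulus define
$$e=2k_*^2-1,\qquad \Lambda_*=\Big(12e^2+\frac{24e}{\mathsf K}\int_0^{\mathsf K}\mathrm{zn}^2(t)\,dt\Big)^{1/2}.\tag{1}$$

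### 2.2 The estimator for a body at rest

Let the true pose $(R,b)$ be constant, and let $p$ be the centroid of the beacons. Put $a=R^T(p-b)$, $r=|a|>0$ and $x=a/r$. Let $K$ be the constant weighted matrix of reference directions in Wahba's cost, as in [4]. This cost and its gradient are
$$\Phi(\hat R)=\operatorname{tr}\big(K(I-R\hat R^T)\big),\qquad S(\hat R)=\operatorname{vex}(R^TK\hat R-\hat R^TKR).$$
Let $y_i=p-\hat R_ia-\hat b_i$, and let $\omega_i,v_i$ be the velocity estimation errors. With exact measurements, the estimator in the main theorem of [4] is
$$\begin{aligned}
(m+l)\omega_{i+1}&=(m-l)\omega_i+hk_pS(\hat R_i)-h\kappa\,a\times\hat R_i^T(y_i+y_{i+1}),\\
(m+l)v_{i+1}&=(m-l)v_i-h\kappa\hat R_{i+1}^T(y_i+y_{i+1}),\\
\hat R_{i+1}&=\hat R_i\exp(-h\bar\omega_i^\times),\qquad \hat b_{i+1}=\hat b_i-h\hat R_{i+1}\bar v_i.
\end{aligned}\tag{2}$$

**Assumption 1.** The positive constants $m,\kappa,k_p,M$ are fixed, and $0<h\le Ml$. The matrix $K$ is fixed and positive definite, with distinct eigenvalues.

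For such $K$, the function $\Phi$ has exactly four critical points, all nondegenerate, and $\hat R=R$ is its only local minimum [5]. Together with $y=\omega=v=0$, these points give four equilibria of (2). The one with $\hat R=R$ is the *true state*.

Since (2) is implicit, a *solution* means any sequence satisfying it. We call (2) *almost globally asymptotically stable* if the true state is Lyapunov stable, and the initial states from which every solution converges to it form an open set whose complement has measure zero.

## 3 Exact Discrete-time Error Dynamics

Introduce the parameters
$$\eta=\sqrt{\frac{2l}{m}},\quad c=\frac{h^2\kappa}{2l},\quad\varepsilon=\frac{h^2k_p}{2l},\quad\lambda=cr^2,\quad\Lambda=\frac\lambda\eta=\frac{h^2\kappa r^2\sqrt m}{(2l)^{3/2}}.$$
Assumption 1 gives $c,\varepsilon=O(\eta^2)$. Throughout, $\Lambda$ is bounded and $\eta$ is small. Constants $C$, and the symbols $O$ and $o$ as $\eta\to0$, are uniform in $h$ and in the true pose.

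We use the variables
$$U=2cr\,\hat R^T(p-\hat b),\qquad P=h\omega/\eta,\qquad W=hr\,v/\eta.$$
Put $w_i=\eta\bar P_i$, $F_i=\exp(w_i^\times)$, $f_i=cr\hat R_{i+1}^T(y_i+y_{i+1})$ and $G_i=F_i^Tf_i$. Then $\hat R_{i+1}=\hat R_iF_i^T$, and (2) becomes
$$\begin{aligned}
U_{i+1}&=FU+2c\eta\bar W,& f&=FU+c\eta\bar W-\lambda(x+Fx),\\
\Delta W&=-\eta f-\eta^2\bar W,\quad&\Delta P&=-\eta\,x\times G-\eta^2\bar P+\eta\varepsilon S.
\end{aligned}\tag{3}$$

Taking a step amounts to solving
$$\begin{aligned}(2+\eta^2+c\eta^2)\bar W&=2W-\eta FU+\eta\lambda(x+Fx),\\(2+\eta^2)\bar P&=2P-\eta\,x\times G+\eta\varepsilon S.\end{aligned}$$
After $\bar W$ is eliminated, the right side of the second equation is a bounded continuous function of $\bar P$. Thus a successor exists by Brouwer's theorem, and the successors of a bounded set of states are bounded. On a fixed bounded set of $(U,P,W)$ and for small $\eta$, this fixed-point equation is a contraction. There the step is unique, analytic, and $O(\eta)$-close to the identity in $C^1$.

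### 3.1 Energy identities

Define
$$u=x\cdot U,\quad\rho=|U|,\quad H=\tfrac12|P|^2-u,\quad L=P\cdot U,\quad J=x\cdot P,\quad W_x=x\cdot W,$$
$$E=|U|^2+2c|W|^2,\qquad d=(u-2)(H+u)-\tfrac12JL.$$

**Lemma 1.** *Every solution satisfies*
$$\Delta E=4c\eta^2\big[\Lambda\bar W\cdot(x+Fx)-|\bar W|^2\big],\tag{4}$$
$$\Delta H=-|w|^2-x\cdot(F-I-w^\times)G-c\eta\bar W\cdot(x+Fx)+\varepsilon w\cdot S.\tag{5}$$
*If $U$ and $P$ lie in a fixed bounded set at both ends of a step, then, with errors $O(\eta^3(1+|\bar W|))$,*
$$\Delta P\simeq-\eta\,x\times U-\eta^2P,\qquad\Delta H\simeq\eta^2d,\qquad\Delta L\simeq\eta^2\big[(\tfrac u2-1)L-\tfrac12\rho^2J\big].\tag{6}$$

*Proof.* Equation (4) follows from
$$\Delta|U|^2=4c\eta\bar W\cdot\big(f+\lambda(x+Fx)\big),\qquad\Delta|W|^2=-2\eta\bar W\cdot f-2\eta^2|\bar W|^2.$$
Substitute $U=G-c\eta F^T\bar W+\lambda(x+F^Tx)$ into $\Delta u=x\cdot(F-I)U+2c\eta\bar W_x$. Since $x\cdot(F-F^T)x=0$, this gives
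$$\Delta u=x\cdot(F-I)G+c\eta\bar W\cdot(x+Fx).$$
Subtracting it from $\bar P\cdot\Delta P=x\cdot w^\times G-|w|^2+\varepsilon w\cdot S$ proves (5).

The first relation in (6) follows from $\lambda\,x\times F^Tx=O(\eta^2)$. The second follows from (5) and $x\cdot(P^\times)^2U=JL-|P|^2u$. For the third, write $\Delta L=\bar P\cdot\Delta U+\Delta P\cdot\bar U$ and use
$$\bar P\cdot(F-I)U=0,\qquad \bar U=U+\tfrac\eta2P\times U+O(\eta^2+\eta^3|\bar W|),$$
together with $(x\times U)\cdot(P\times U)=\rho^2J-uL$. ∎

### 3.2 The limiting motion

On bounded sets, a step of (3) agrees up to $O(\eta^2)$ with the time-$\eta$ map of
$$\dot U=P\times U,\qquad\dot P=-x\times U,\qquad\dot W=-U.\tag{7}$$
The first two equations describe a heavy spherical top. They conserve $\mathcal I=(\rho,H,L,J)$ and commute with rotations about $x$. We call a function of $(U,P)$ *axisymmetric* if these rotations leave it unchanged. Let $\langle\cdot\rangle$ denote the time mean along (7), and put
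$$\rho_*=6e,\qquad H_*=6e^2,\qquad\mathcal I_*=(\rho_*,H_*,0,0),\qquad\alpha=\frac1{2(1-e^2)}.$$

**Lemma 2.** *The following hold for (7).*

1. *Whenever $\langle u\rangle$ exists, $\langle d\rangle=\rho^2/3-2H+(H/3-2)\langle u\rangle-JL/6$.*
2. *If $\rho>0$ and $L=J=0$, then $\langle u\rangle=0$ if and only if $H=e\rho$.*
3. *The $(U,P)$-orbits with $\mathcal I=\mathcal I_*$ are rotated copies of one periodic pendulum orbit of amplitude $\arccos(-e)$. Along them $W_x$ is periodic, and $\langle|P|^2\rangle+\langle(W_x-\langle W_x\rangle)^2\rangle=\Lambda_*^2$.*
4. *For $\mathcal I$ in a compact neighborhood $\mathcal N$ of $\mathcal I_*$, the means of $u$ and $d$ are smooth functions of $\mathcal I$, and*
$$\begin{aligned}\langle u\rangle&=\alpha\big[e(\rho-\rho_*)-(H-H_*)\big]+O(|\mathcal I-\mathcal I_*|^2),\\ \langle d\rangle&=3e(\rho-\rho_*)-(H-H_*)+O(|\mathcal I-\mathcal I_*|^2).\end{aligned}\tag{8}$$
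*On this region there are smooth axisymmetric functions $\chi_u,\chi_d$ of mean zero with $\dot\chi_u=u-\langle u\rangle$ and $\dot\chi_d=d-\langle d\rangle$.*

*Proof.* We have $\dot u=x\cdot(P\times U)$. The Gram determinant of $x,P,U$, and direct differentiation, give
$$\dot u^2=2(H+u)(\rho^2-u^2)+2JLu-L^2-\rho^2J^2,\qquad\ddot u=\rho^2-3u^2-2Hu+JL.\tag{9}$$
Since $\langle\ddot u\rangle=0$, part 1 follows.

If $L=J=0$, there is a unit vector $n$ orthogonal to $x$ and $U$ such that $P$ is a multiple of $n$. The motion is then
$$U=\rho(\cos\vartheta\,x+\sin\vartheta\,n\times x),\qquad P=\dot\vartheta\,n,\qquad\ddot\vartheta=-\rho\sin\vartheta.$$
For $|H|<\rho$ we have, up to a time shift, $\cos\vartheta=2\,\mathrm{dn}^2(\sqrt\rho\,t)-1$ with $k^2=(1+H/\rho)/2$. Hence
$$\langle u\rangle=\rho(2\mathsf E/\mathsf K-1).\tag{10}$$
For $H=\mp\rho$ the mean is $\pm\rho$. For $H>\rho$ it has the sign of $\int_0^{2\pi}\cos\vartheta\,(H+\rho\cos\vartheta)^{-1/2}d\vartheta$, which is negative. This proves part 2.

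At $\mathcal I_*$ we have $\langle|P|^2\rangle=2H_*=12e^2$ and $W_x=\text{const}-2\sqrt{\rho_*}\,\mathrm{zn}(\sqrt{\rho_*}\,t)$. This proves part 3.

At $\mathcal I_*$ the cubic in (9) has simple roots $-\rho_*<-H_*<\rho_*$. Since $u\ge-H$, for nearby $\mathcal I$ the pair $(u,\dot u)$ runs around a closed oval without equilibria. This oval depends smoothly on the coefficients of the cubic. So do the means, and the mean-zero primitives of $u-\langle u\rangle$ and $d-\langle d\rangle$. These primitives are functions of $(u,\dot u,\mathcal I)$, and hence are axisymmetric.

The coefficients depend quadratically on $(L,J)$, so the linear terms in (8) can be computed from (10). The standard formulas
$$\frac{d\mathsf E}{d(k^2)}=\frac{\mathsf E-\mathsf K}{2k^2},\qquad\frac{d\mathsf K}{d(k^2)}=\frac{\mathsf E-(1-k^2)\mathsf K}{2k^2(1-k^2)}$$
give $d(\mathsf E/\mathsf K)/d(k^2)=-\alpha$ at $k_*$. This yields the first expansion. The second follows from part 1, because $\rho_*^2=6H_*$ and $H_*/3-2=-1/\alpha$. ∎

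## 4 Non-convergent Estimates beyond the Critical Range

The second term in (5) is lost when the exponential is truncated. On the orbit $\mathcal I_*$ it balances the rotational dissipation on average. By (4), the translational energy is balanced as well if $\langle W_x\rangle$ is a root of $\nu^2-2\Lambda\nu+\Lambda_*^2$. Two real roots appear when $\Lambda>\Lambda_*$. We now show that the larger one traps solutions.

**Proposition 1.** *Let Assumption 1 hold, and let $\Lambda_*<\Lambda_1\le\Lambda_2$. For all sufficiently small $\eta$ and all $\Lambda\in[\Lambda_1,\Lambda_2]$, there is an open set of initial states from which the solution is unique and satisfies*
$$\mathcal I_i=\mathcal I_*+O(\eta),\qquad|w_i|=O(\eta),\qquad|\hat b_i-b|=\frac{r}{2\Lambda\eta}\big(\rho_*+O(\eta)\big)\qquad\text{for all }i\ge0.$$
*This set contains states with $\hat R_0=R$ and $\omega_0=v_0=0$.*

*Proof.* Put $\gamma=c/\eta^2$, which is positive and bounded. On $\{\mathcal I\in\mathcal N\}$ define
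$$s=\frac{\sqrt E-\rho_*}{\eta},\qquad\sigma=\frac{H+\varepsilon\Phi-H_*}{\eta}-\chi_d,\qquad\nu=W_x+\chi_u,\qquad Z=P-x\times(W+\eta U).$$

*Step 1: one step.* Suppose that $s,\sigma,\nu,Z/\eta$ and $L/\eta$ are bounded. Then $W$ is bounded, $J=x\cdot Z=O(\eta)$, and
$$\begin{gathered}\rho=\rho_*+\eta s+O(\eta^2),\qquad H=H_*+\eta(\sigma+\chi_d)+O(\eta^2),\\|W|^2=(\nu-\chi_u)^2+|P|^2+O(\eta).\end{gathered}\tag{11}$$
Below, $\phi$ stands for continuous axisymmetric functions of $(U,P)$, possibly different at each occurrence. They do not depend on $\eta$, and they depend affinely on $\Lambda$ and $\gamma$.

By (3) and (6), $\Delta(U,P)=\eta X_0+\eta^2X_1+O(\eta^3)$. Here $X_0$ is the vector field of the top, and $X_1$ is a polynomial field in $(U,P)$ that commutes with rotations about $x$. Taylor's formula gives
$$\Delta\chi_u=\eta(u-\langle u\rangle)+\eta^2\phi+O(\eta^3),\qquad\Delta\chi_d=\eta(d-\langle d\rangle)+\eta^2\phi+O(\eta^3).$$
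Next insert
$$w=\eta P-\tfrac{\eta^2}2x\times U+O(\eta^3),\qquad G=U-2\eta\Lambda x+O(\eta^2),\qquad\Delta\Phi=-w\cdot S+O(\eta^2)$$
into (3) and (5). We obtain
$$\Delta W_x=-\eta u+\eta^2(\phi-W_x)+O(\eta^3),\qquad\Delta(H+\varepsilon\Phi)=\eta^2d+\eta^3(\phi-2\gamma W_x)+O(\eta^4).$$
Combining these with (4), (8) and (11) yields
$$\begin{aligned}
\Delta\sigma&=\eta^2\big[3es-\sigma-2\gamma\nu+\phi\big]+O(\eta^3),\\
\Delta\nu&=\eta^2\big[\alpha(\sigma-es)-\nu+\phi\big]+O(\eta^3),\\
\Delta s&=\frac{2c\eta}{\rho_*}\big[2\Lambda(\nu-\chi_u)-(\nu-\chi_u)^2-|P|^2+O(\eta)\big].
\end{aligned}\tag{12}$$
Finally, $x\times\Delta W=-\eta\,x\times FU-\eta^2x\times W+O(\eta^3)$ and $\Delta U=(F-I)U+O(\eta^3)$. With (6), these give
$$\Delta Z=-\eta^2Z+O(\eta^3).\tag{13}$$
The error constants in (6) and (13) depend on the state only through bounds for $(U,P,W)$.

*Step 2: one period.* Let $T$ be the period in Lemma 2(3). Consider a block of $\lfloor T/\eta\rfloor$ steps starting from a state as in Step 1. By (6), (12) and (13), the quantities $s,\sigma,\nu,Z/\eta,L/\eta$ change by $O(\eta)$ during the block. Step 1 therefore applies throughout it, by induction.

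The level sets of $\mathcal I$ near $\mathcal I_*$ are compact in $(U,P)$. Thus $(U,P)$ follows an orbit of (7) with $\mathcal I=\mathcal I_*$ up to $o(1)$. The block sum of each $\eta\phi$ is consequently $T\langle\phi\rangle+o(1)$, and by axisymmetry this mean is the same on all such orbits. Marking the end of the block by $+$, and writing $X=(\sigma,\nu)^T$, we obtain
$$X^+=X+\eta T\big[A(X-X_*(s))+o(1)\big],\qquad A=\begin{pmatrix}-1&-2\gamma\\ \alpha&-1\end{pmatrix},\tag{14}$$
$$s^+=s+\frac{2cT}{\rho_*}\big[2\Lambda\nu-\nu^2-\Lambda_*^2+o(1)\big].\tag{15}$$
Equation (15) uses Lemma 2(3). In (14), $X_*(s)=(\sigma_*(s),\nu_*(s))^T$ is affine in $s$ with bounded coefficients, and
$$\frac{d\nu_*}{ds}=\frac{2\alpha e}{1+2\alpha\gamma}>0.$$
Define $s_-<s_+$ by $\nu_*(s_-)=\Lambda$ and $\nu_*(s_+)=2\Lambda$. These numbers are bounded, and their difference is bounded away from zero.

The matrices $A$ lie in a compact family of Hurwitz matrices. The Lyapunov equation therefore provides norms $\|\cdot\|_A$, uniformly equivalent to the Euclidean norm, and a constant $\mu>0$ such that $D=\|X-X_*(s)\|_A$ satisfies
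$$D^+\le(1-\mu\eta)D+o(\eta).\tag{16}$$
Here we used $s^+-s=O(\eta^2)$.

*Step 3: trapping.* Consider the initial state
$$\hat R_0=R,\qquad P_0=W_0=0,\qquad|U_0|=\rho_*+\eta\,\frac{s_-+s_+}2,\qquad x\cdot U_0=-H_*.$$
It exists because $H_*<\rho_*$. It has $s=(s_-+s_+)/2$, $L=0$ and $|Z|<(\rho_*+1)\eta$. Also $D<D_0$ for some constant $D_0\ge1$. Let
$$\mathcal B=\{\mathcal I\in\mathcal N,\ \ s_-\le s\le s_+,\ \ D\le D_0,\ \ |Z|\le C_Z\eta,\ \ |L|\le C_L\eta\}.$$
For small $\eta$, the bounds for $(U,P,W)$ on blocks starting in $\mathcal B$ do not depend on $C_Z$ or $C_L$. By (13), we can therefore choose $C_Z>\rho_*+1$ so that the bound on $Z$ is preserved. Summing (6) over a block, and using $\langle u\rangle=0$ at $\mathcal I_*$, gives
$$|L^+|\le(1-\eta T+o(\eta))|L|+C(1+C_Z)\eta^2$$
for small $\eta$, with $C$ independent of $C_L$. Choose $C_L$ so large that the bound on $L$ is preserved. By (16) the bound on $D$ is preserved too, and (11) keeps $\mathcal I$ in the interior of $\mathcal N$.

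It remains to control $s$. Start in $\mathcal B$ with $s$ in the middle third of $[s_-,s_+]$. During the first $\lceil\eta^{-3/2}\rceil$ blocks, $s$ moves by $O(\eta^{1/2})$ and stays in the interval. After that, (16) gives $D=o(1)$ for as long as the blocks start in $\mathcal B$. The bracket in (15) is then positive in a fixed neighborhood of $s_-$, where it is close to $\Lambda^2-\Lambda_*^2$. It is negative in a fixed neighborhood of $s_+$, where it is close to $-\Lambda_*^2$. The increments of $s$ are $o(1)$, so $s$ never leaves the interval.

Thus every block starts in $\mathcal B$. This holds for a neighborhood of the chosen initial state. The stated estimates follow from (11), from $|p-\hat b|=r\rho/(2\Lambda\eta)$, and from $|p-b|=r$. Uniqueness holds because $(U,P,W)$ stays in a fixed bounded set. ∎

## 5 Almost Global Stability below the Critical Range

The Lyapunov function of [4], multiplied by $h^2/(2l)$, is
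$$V=\frac{h^2}{2l}\Big(\kappa|y|^2+k_p\Phi+\frac m2\big(|\omega|^2+|v|^2\big)\Big)=\frac E{4\lambda}+H+\varepsilon\Phi+\lambda.$$
By (4) and (5), for small $\eta$,
$$|f|\le\tfrac32\quad\Longrightarrow\quad\Delta V\le-\tfrac15|w|^2-\frac{\eta^2}{r^2}|\bar W|^2.\tag{17}$$

**Lemma 3.** *Let Assumption 1 hold, let $\Lambda$ be bounded, and let $\eta$ be sufficiently small.*

1. *Every solution with $\limsup E_i\le1$ converges to one of the four equilibria.*
2. *The true state is asymptotically stable. The set of states from which every solution converges to it is open.*
3. *The states from which some solution converges to one of the other three equilibria form a null set.*

*Proof.* If $\limsup E_i\le1$, then (17) applies for all large $i$. Since $V\ge0$, we get $w_i\to0$ and $\bar W_i\to0$. Hence the increments of $U$, $\hat R$, $f$ and $S$ tend to zero. Averaging two consecutive equations for $\Delta W$ gives $f_i+f_{i+1}\to0$. Thus $f_i\to0$, and then $W_i=\bar W_i-\Delta W_i/2\to0$. The equation for $\Delta P$ gives $S_i\to0$ and $P_i\to0$ in the same way. The critical set of $\Phi$ is finite and $\Delta\hat R_i\to0$, so part 1 follows.

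Small sublevel sets of $V$ are neighborhoods of the true state. They are invariant by (17) and contain no other equilibrium, so the true state is asymptotically stable. Fix a small open sublevel set. A solution fails to converge to the true state exactly when it never enters this set. Successors are locally bounded and (3) is a closed relation, so a diagonal argument shows that the initial states of such solutions form a closed set. This proves part 2.

Now linearize at one of the other equilibria. The second-order part of (17) shows that the quadratic part $V_2$ of $V$ obeys the same inequality along the linearized system. The argument for part 1, together with nondegeneracy of $\Phi$, shows that every bounded linearized solution tends to zero. Hence no eigenvalue has modulus one. A linearized solution starting with $V_2<0$ cannot tend to zero, so some eigenvalue has modulus greater than one. By the stable manifold theorem, every solution converging to this equilibrium eventually lies in a submanifold of positive codimension.

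It remains to show that the predecessors of a null set form a null set. By (3), both ends of a step are explicit analytic functions $\Psi_-$ and $\Psi_+$ of $(\hat R_i,U_i,\bar P_i,\bar W_i)\in\mathrm{SO}(3)\times\mathbb R^9$. On a fixed bounded set, $\Psi_+$ is $C^1$-close to the identity. Its Jacobian is therefore a nonzero analytic function and vanishes only on a null set. Consequently $\Psi_-(\Psi_+^{-1}(\mathcal Z))$ is null whenever $\mathcal Z$ is null. ∎

The next result shows that, below the threshold, every solution eventually stays where (17) applies, however large its initial error.

**Proposition 2.** *Let Assumption 1 hold, and let $0<\Lambda_0<\Lambda_*$. For all sufficiently small $\eta$ and all $0<\Lambda\le\Lambda_0$, every solution satisfies $\limsup E_i\le1$.*

*Proof.* Suppose not. Then there is a sequence of parameter values with $\eta\to0$ and $\Lambda\to\Lambda_\infty\le\Lambda_0$, each having a solution with $\limsup E_i>1$. After rotating the body frame, we may take $x$ to be the same for all of them.

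*Step 1: choice of a window.* For each such solution there are an index $i_0$ and arbitrarily large $n$ with
$$E_n\ge1,\qquad E_n\ge E_j-4c\eta^2\quad(i_0\le j\le n).$$
If $E$ is unbounded, take times at which it sets a record. Otherwise take late times at which it is close to its upper limit. By (4),
$$\sum_{i=j}^{n-1}\big[|\bar W_i|^2-\Lambda\bar W_i\cdot(x+F_ix)\big]\le1,\qquad\text{hence}\qquad\sum_{i=j}^{n-1}|\bar W_i|^2\le C(n-j),\tag{18}$$
for $i_0\le j<n$. Let $N=\lfloor\eta^{-5/2}\rfloor$, and let Av denote the average over the window $n-N\le i<n$.

*Step 2: the two velocities are locked together.* Put $Y_i=P_i-x\times W_{i-1}$. From (3),
$$\Delta Y_i+\eta^2\bar Y_i=\tau_i:=\eta\varepsilon S_i-\eta\,x\times(G_i-f_{i-1}),$$
$$G_i-f_{i-1}=c\eta(F_i^T\bar W_i+\bar W_{i-1})-\lambda(F_i^Tx-F_{i-1}x).$$
The possibly large vector $U_i$ has cancelled. Therefore
$$|\tau_i|\le C\eta^3+C\eta^4(|\bar W_i|+|\bar W_{i-1}|)+C\eta^2\min\{1,\ \eta|\bar P_i|+\eta|\bar P_{i-1}|\}.\tag{19}$$
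With $\beta=(2-\eta^2)/(2+\eta^2)$, we have $|Y_{i+1}|\le\beta|Y_i|+|\tau_i|$. For $n-N-1\le i\le n$, summation by parts and (18) give
$$\sum_{i_0\le j<i}\beta^{i-j}|\bar W_j|\le C(N+\eta^{-2}).$$
Choose $n$ so large that the contribution of $Y_{i_0+1}$ to these $Y_i$ is at most 1. Using the first entry of the minimum in (19), we get $|Y_i|\le C$ for these $i$.

Since $\bar P_i=\bar Y_i+x\times\bar W_{i-1}$, it follows that $\operatorname{Av}|\bar P|^2\le C$. The second entry of the minimum now gives $\operatorname{Av}|\tau|\le C\eta^3$. Hence
$$\operatorname{Av}|Y|\le\frac{C/N+\operatorname{Av}|\tau|}{1-\beta}=O(\eta^{1/2}).\tag{20}$$

*Step 3: $U$ is bounded.* Let $\varrho=|U_n|$. On the window, $|U_i|$ varies by at most $2c\eta\sum|\bar W_i|=O(\eta^{1/2})$. Also $|\bar W_i|+|\bar P_i|\le C\sqrt N\le C\eta^{-5/4}$. It follows that
$$f_i=U_{i+1}+O(\eta),\qquad|\Delta U_i|\le C\eta(1+\varrho)(1+|\bar P_i|),\qquad|W_i|\le C\eta^{-5/4}+C\eta\varrho,$$
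where the last bound also holds at $i=n$. Now average the identity
$$f\cdot\bar U=\eta^{-1}\bar W\cdot\Delta U-\eta\,\bar W\cdot\bar U-\eta^{-1}\Delta(W\cdot U).$$
The left side gives $\varrho^2+o(1)(1+\varrho)^2$. By Cauchy–Schwarz and telescoping, the right side gives at most $C(1+\varrho)+o(1)(1+\varrho)^2$. Thus $\varrho\le C$.

By (3), $\Delta P$ and $\Delta W$ are now uniformly $o(1)$ on the window. Hence $\operatorname{Av}(|P|^2+|W|^2)\le C$. Taking $j=n-1$ in (18) shows that $W_n$ is bounded, so $\varrho^2=E_n-o(1)\ge1-o(1)$.

*Step 4: a limiting measure.* Along a subsequence, the empirical measures of $(U_i,P_i,W_i)$ on the window converge weakly to a probability measure $\pi$. On its support, $\rho$ is a constant not less than 1. By (20), $P=x\times W$ there, and in particular $J=0$.

We have $\operatorname{Av}|\bar W\cdot(Fx-x)|\le\eta\operatorname{Av}(|\bar W||\bar P|)\to0$. The first moments converge and the second moments are lower semicontinuous, so (18) gives
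$$\int|W-\Lambda_\infty x|^2\,d\pi\le\Lambda_\infty^2.\tag{21}$$

For a smooth compactly supported function $\psi(U,P,W)$, we have $\Delta\psi=\eta\dot\psi+O(\eta^2)$, where the dot refers to (7). Since $\eta N\to\infty$, telescoping gives $\int\dot\psi\,d\pi=0$. The flow (7) is complete, so it preserves $\pi$. By Birkhoff's theorem, $\langle u\rangle$ exists almost everywhere. Since $\dot W_x=-u$, Poincaré recurrence forces
$$\langle u\rangle=0\qquad\pi\text{-almost everywhere}.\tag{22}$$

*Step 5: identification of the measure.* Let $\psi(L,H)$ be smooth and compactly supported. At any step with an end in its support, $P$ is bounded at both ends, so (6) applies. Since $\eta^2N\to\infty$ and $\operatorname{Av}|\bar W|\le C$, telescoping gives
$$\int\big[(\tfrac u2-1)L\,\partial_L\psi+d\,\partial_H\psi\big]\,d\pi=0.$$
The functions $L$ and $H$ are first integrals of (7), so $u$ and $d$ may be replaced by their time means. By (22) and Lemma 2(1),
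$$\int\big[-L\,\partial_L\psi+(\rho^2/3-2H)\,\partial_H\psi\big]\,d\pi=0.$$
The law of $(L,H)$ is thus invariant under the contracting flow $L'=-L$, $H'=\rho^2/3-2H$. It must be the point mass at $(0,\rho^2/6)$.

By (22) and Lemma 2(2), we also have $H=e\rho$. Hence $\rho=6e$, and $\mathcal I=\mathcal I_*$ almost everywhere. Since $|W-\Lambda_\infty x|^2=|P|^2+(W_x-\Lambda_\infty)^2$ on the support of $\pi$, Lemma 2(3) gives
$$\int|W-\Lambda_\infty x|^2\,d\pi\ge\Lambda_*^2.$$
This contradicts (21). ∎

We can now state the main result.

**Theorem 1.** *Consider the estimator (2) for a body at rest with exact measurements, under Assumption 1. Let $\Lambda=h^2\kappa r^2\sqrt m/(2l)^{3/2}$, let $\Lambda_*$ be given by (1), and fix $0<\Lambda_0<\Lambda_*<\Lambda_1\le\Lambda_2$. There is $l_0>0$ such that the following hold for $0<l<l_0$.*

1. *If $0<\Lambda\le\Lambda_0$, every solution converges to an equilibrium, and the estimator is almost globally asymptotically stable on $\mathrm{SE}(3)\times\mathbb R^6$.*
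2. *If $\Lambda_1\le\Lambda\le\Lambda_2$, the true state is asymptotically stable, but its domain of attraction is not dense. It misses an open set that contains states with exact attitude and velocity estimates.*

*Let $r_c$ be the supremum of all $r_0$ such that the estimator is almost globally asymptotically stable for every resting pose with $0<r\le r_0$. Then, as $l\to0$, uniformly in $0<h\le Ml$,*
$$r_c=\big(\sqrt{\Lambda_*}+o(1)\big)\frac{(2l)^{3/4}}{m^{1/4}\kappa^{1/2}h}.\tag{23}$$

*Proof.* Part 1 follows from Proposition 2 and Lemma 3. Part 2 follows from Proposition 1 and Lemma 3(2). Since $\Lambda_0$ and $\Lambda_1$ can be taken arbitrarily close to $\Lambda_*$, we obtain (23). ∎

*Remark 1.* Take $l=\delta h/2$ with $\delta>0$ fixed. As $h\to0$, (2) is consistent with a differential equation whose energy has derivative $-\delta(|\omega|^2+|v|^2)$ at every range. Nevertheless, by (23), the sampling rate and the critical range satisfy
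$$\frac1h\sim\frac{m\kappa^2r_c^4}{\Lambda_*^2\delta^3}.$$
Asymptotically, doubling the range requires sixteen times the sampling rate. This lower bound on the rate applies to any class of motions that contains the resting poses.

*Remark 2.* Suppose that the factor $a$ in the cross product in (2) is replaced by $\int_0^1\exp(-th\bar\omega_i^\times)a\,dt$, following the discrete gradient idea [9]. The computation in Lemma 1 then gives (5) without its second term. For small $\varepsilon$, the inequality in (17) consequently holds at every state and every range. Thus the oscillation is sustained by the way the translational potential enters the discrete torque.

## 6 Numerical Values of the Threshold

At the figure-eight modulus, $k_*^2\approx0.826115$, $\mathsf K\approx2.32105$, and the nome is $q\approx0.107654$. The Fourier series of zn gives
$$\frac1{\mathsf K}\int_0^{\mathsf K}\mathrm{zn}^2(t)\,dt=\frac{2\pi^2}{\mathsf K^2}\sum_{j\ge1}\Big(\frac{q^j}{1-q^{2j}}\Big)^2\approx0.04396.$$
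Hence $e\approx0.6522$, $\rho_*\approx3.913$ and $\Lambda_*\approx2.407$. Along the solutions of Proposition 1, the vector $\hat R_ia$ swings about $p-\hat b_i$ with limiting amplitude $\arccos(-e)\approx130.7^\circ$, as the tangent of the figure-eight elastica does.

The simulation in [4] uses $m=1.5$, $l=0.1$, $\kappa=100$ and $h=0.01$, in a cube of side 20 m. For these gains the leading term of (23) is about 4.2 m. This figure is only indicative, because $\eta\approx0.37$ there and our proof gives no value for $l_0$.

## 7 Conclusions

For a body at rest and under Assumption 1, the range up to which the discrete-time variational pose estimator is almost globally stable has been determined, with its sharp constant, in the limit of weak dissipation. Below the threshold, the conclusion of [4] holds for the untruncated equations on the whole state space. Just above it, the neglected term sustains an oscillation on an open set of initial estimates, so a range restriction cannot be avoided. Explicit thresholds at finite $l/m$, and matching sufficient conditions for moving bodies, remain open.
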